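\documentclass[preprint,10pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newproof{pf}{\textbf{Proof}}
\renewcommand*{\qed}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\yref}{y_{\mathrm{ref}}}

\begin{document}

\begin{frontmatter}

\title{A sharp sign condition for funnel control of transport and diffusion systems with unknown superlinear absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Funnel control is studied for single-input single-output semilinear systems on $L^2$ with bounded initial states. The linear part generates a sub-Markovian semigroup, as for transport and diffusion. The nonlinearity is an unknown absorption with matching upper and lower bounds of superlinear, at most exponential, order. The actuator and sensor shapes $b$ and $c$ satisfy $\langle b,c\rangle>0$ and two regularity conditions. It is proved that the funnel controller works for all such nonlinearities if and only if $bc\geq0$ almost everywhere. The same condition characterizes Bounded-Input-State Bounded-Output (BISBO) stability of the internal dynamics over the class. No minimum-phase, passivity or global Lipschitz assumption is made. If the condition fails, there are a power absorption and initial states for which no input keeps the output within a prescribed bound. The funnel controller then causes blow-up in finite time, even when the linear part is exponentially stable and minimum phase. The results are applied to a plug-flow reactor with radiative losses. Furthermore, for the heat equation with a local absorption of order $p>1$, a nonnegative Neumann boundary actuator and the total heat as output, funnel control is shown to be feasible if and only if $p\leq3$.
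\end{abstract}

\end{frontmatter}

\section{Introduction}

A funnel controller keeps a tracking error inside a prescribed time-varying tube. It raises its gain as the error approaches the boundary of the tube, and it uses no model of the plant. It was introduced in \cite{IRS} for relative degree one and extended to higher relative degree in \cite{BLR}; a survey is given in \cite{Survey}. For partial differential equations (PDEs) two approaches are available.

The first one isolates a differential equation for the output and requires the remaining internal dynamics to be stable. For linear systems it rests on the Byrnes--Isidori form of \cite{IST}, see also \cite{BPS}. It was carried over in \cite{HWD} to systems $\dot x=Ax+f(x)+bu$, $y=\langle x,c\rangle$, with $b\in D(A)$, $c\in D(A^*)$, $\langle b,c\rangle>0$ and $f$ globally Lipschitz. There, BISBO stability of the internal dynamics is a hypothesis, which is verified when $f$ is bounded and the linear internal dynamics are exponentially stable. Locally Lipschitz nonlinearities and boundary control are left as open directions. Later, \cite{HHSW} obtained sufficient conditions for input-output stability of semilinear PDEs acting as internal dynamics of an ordinary differential equation, and \cite{WW} analyzed the internal dynamics of convection-reaction systems by linearization.

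The second approach uses an energy balance and needs co-located inputs and outputs. It covers the boundary controlled heat equation \citep{RS}, passive linear systems \citep{PRS,GHPR} and the FitzHugh--Nagumo model with its cubic nonlinearity \citep{BBPR}. It has recently been extended to the integral of a passive output \citep{HR}. Neither approach decides what happens when the nonlinearity is superlinear and the sensor differs from the actuator.

This paper answers that question for transport and diffusion systems with superlinear absorption. Since the controller is model-free, we ask for which pairs $(b,c)$ it works whatever the absorption is. Under the assumptions of Section~\ref{SystemClass} (a sub-Markovian semigroup, two-sided growth bounds on $f$, some regularity of $b$ and $c$, and $\langle b,c\rangle>0$), the answer is the pointwise condition $bc\geq0$, see Theorem~\ref{ThmMain}. BISBO stability then becomes a conclusion, and the linear minimum-phase property turns out to be neither necessary nor sufficient. If $bc<0$ on a set of positive measure, however small, a suitable monotone damping term defeats every controller. The method also reaches boundary control. For the heat equation with a local absorption of order $p$, a nonnegative Neumann actuator and the total heat as output, funnel control is feasible exactly for $p\leq3$, see Theorem~\ref{ThmBoundary}. This includes the Allen--Cahn equation, which is the critical case.

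Prescribing $y$ and solving for $u$ is also known as an inverse source problem with integral overdetermination. In that setting \cite{EK} obtained global nonexistence for a power source and stability for a power absorption; see \cite{Che} for a related solvability result. In our necessity result it is the absorption that produces the blow-up. BISBO stability is also akin to output-to-state stability, for which we refer to \cite{CMW}. Besides the usual estimate of the error near the funnel boundary, we borrow two classical tools: Kato's inequality, see \cite{Arendt} for positive semigroups, and the barrier of \cite{Keller} and \cite{Osserman}.

Section~\ref{SystemClass} describes the systems and the control objective and states the main theorem, which is proved in Section~\ref{Identification}. Section~\ref{Applications} treats a tubular reactor and the boundary controlled heat equation. Section~\ref{Conclusions} lists the questions that remain open.

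\section{System class and control objective}\label{SystemClass}

In this section we fix the assumptions on the plant, define feasibility of funnel control and state the characterization.

\subsection{General framework}

Let $\Omega$ be a finite measure space and let $H=L^2(\Omega)$ be the real Hilbert space with inner product $\langle\cdot,\cdot\rangle$. The norm of $L^q(\Omega)$ is $\Vert\cdot\Vert_q$. We write $\xi^\pm=\max\{\pm\xi,0\}$ and $\sgn(0)=0$. Inequalities between functions on $\Omega$ hold almost everywhere. The plant is
\begin{equation}
\Sigma:\left\{
\begin{array}{l}
\dot x(t)=Ax(t)+f(t,x(t))+b(u(t)+d(t)),\\
y(t)=\langle x(t),c\rangle,\\
x(0)=x_0\in L^\infty(\Omega),
\end{array}\right.
\label{Plant}
\end{equation}
with a scalar input $u$ and a disturbance $d\in L^\infty(\R^+,\R)$.

\begin{assum}\label{AsA}
The operator $A$ generates a $C_0$-semigroup $(S(t))_{t\geq0}$ on $H$ which is sub-Markovian, i.e. $0\leq\xi\leq1$ implies $0\leq S(t)\xi\leq1$.
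\end{assum}

\begin{assum}\label{AsC}
One has $b\in L^\infty(\Omega)$, $c\in H$ and $\gamma:=\langle b,c\rangle>0$. There is a constant $K_c$ such that $\Vert S(t)^*c-c\Vert_1\leq K_ct$ for all $t>0$.
\end{assum}

\begin{assum}\label{AsB}
There is a constant $K_b$ such that, for all $t\in(0,1]$ and all Lipschitz functions $g:[0,t]\to\R$,
\[
\Big\Vert\int_0^tS(t-s)b\,\dot g(s)\,ds\Big\Vert_\infty\leq K_b\max_{[0,t]}\vert g\vert .
\]
\end{assum}

\begin{rem}\label{RemAssum}
By Assumption~\ref{AsA}, $S(t)$ is positive and contracts the $L^\infty$-norm, so $S(t)^*$ contracts the $L^1$-norm. Hence the bound in Assumption~\ref{AsC} holds whenever $c\in D(A^*)$. Integration by parts shows that Assumption~\ref{AsB} holds if $b\in D(A)$ and $Ab\in L^\infty(\Omega)$. This covers the Dirichlet and Neumann Laplacians with smooth shapes satisfying the boundary conditions. For transport on $(0,1)$ with zero inflow one has $(S(t)b)(z)=b(z-t)$ and $(S(t)^*c)(z)=c(z+t)$, both functions being extended by zero. The two bounds then hold for all $b$ and $c$ of bounded variation, in particular for characteristic functions of intervals.
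\end{rem}

A \emph{rate} is a continuous function $\psi:\R^+\to\R^+$ with $\psi(0)=0$ such that $\psi(r)/r$ is nondecreasing and tends to infinity, and such that $\psi(r+1)/(1+\psi(r))$ is bounded. Examples are $r\log(1+r)$, $\sinh r$ and $r^p$ with $p>1$.

\begin{defn}\label{DefAbs}
A map $f:\R^+\times L^\infty(\Omega)\to L^\infty(\Omega)$ is \emph{absorbing} if it has the following properties:
\begin{enumerate}
\item It is measurable in $t$ as an $H$-valued map. On every bounded subset of $L^\infty(\Omega)$ it is Lipschitz in $x$ for the norm of $H$, uniformly in $t$.
\item There are a rate $\psi$ and constants $a_1,a_2,\Lambda>0$ such that, for all $t$ and $x$,
\begin{equation}
\begin{aligned}
\sgn(x)f(t,x)&\leq-a_1\psi(\vert x\vert)+\Lambda(1+\Vert x\Vert_\infty),\\
\vert f(t,x)\vert&\leq a_2\psi(\vert x\vert)+\Lambda(1+\Vert x\Vert_\infty).
\end{aligned}
\label{Growth}
\end{equation}
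\end{enumerate}
\end{defn}

Every polynomial of odd degree at least three with negative leading coefficient is absorbing. So is the power absorption
\begin{equation}
f(x)=-a\vert x\vert^{p-1}x,\qquad p>1,\quad a\in L^\infty(\Omega),\quad \essinf a>0.
\label{Power}
\end{equation}
No monotonicity is required. One may add to $f$ any multiple of $x$, or any integral operator with a bounded kernel, so the linearization of (\ref{Plant}) can be arbitrarily unstable.

A \emph{solution} of (\ref{Plant}) for a locally bounded input is a function which is continuous in $H$, locally bounded in $L^\infty(\Omega)$, and satisfies the variation of constants formula.

\subsection{Control objective}

Let $\yref,\phi\in W^{1,\infty}(\R^+,\R)$ with $\inf\phi>0$. The error $e=y-\yref$ is required to satisfy $\phi(t)\vert e(t)\vert<1$. We use the standard funnel controller
\begin{equation}
u(t)=\frac{-e(t)}{1-\phi^2(t)e^2(t)} .
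\label{Funnel}
\end{equation}
With $\kappa(r):=r/(1-r^2)$ it satisfies $\phi\vert u\vert=\kappa(\phi\vert e\vert)$. Thus a bounded input means that $\vert e\vert\leq1/\phi-\epsilon$ for some $\epsilon>0$.

Suppose that $\phi(0)\vert e(0)\vert<1$. The closed loop then has a unique maximal solution, defined on an interval $[0,\omega)$ on which $\phi\vert e\vert<1$. This follows from the contraction principle in the closed subset of $\mathcal C([0,\tau],H)$ given by $\Vert x(t)-S(t)x_0\Vert_\infty\leq\delta$, with $\tau$ and $\delta$ small. If $\Vert x(t)\Vert_\infty$ and $u$ are bounded on $[0,\omega)$, then $\omega=\infty$. Indeed, for finite $\omega$ the state would converge in $H$ to an admissible initial state as $t\to\omega$.

\begin{defn}
\emph{Funnel control is feasible} if, for all $\yref$, $\phi$, $d$ and $x_0$ with $\phi(0)\vert e(0)\vert<1$, one has $\omega=\infty$ and both $\Vert x(t)\Vert_\infty$ and $u(t)$ are bounded on $\R^+$.
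\end{defn}

\begin{defn}
The internal dynamics of $\Sigma$ are \emph{BISBO stable} if for every $k>0$ there is $\tilde k>0$ with the following property. Every solution on an interval $[0,t_1]$, for any input, that satisfies $\Vert x_0\Vert_\infty\leq k$ and $\vert y\vert\leq k$ also satisfies $\Vert x(t)\Vert_\infty\leq\tilde k$ on $[0,t_1]$.
\end{defn}

The second notion is the counterpart, in the supremum norm, of \cite[Assumption 3.4]{HWD}. It is phrased without Byrnes--Isidori coordinates because these need not exist here. Our main result is the following.

\begin{thm}\label{ThmMain}
Let Assumptions~\ref{AsA}--\ref{AsB} hold and fix $p>1$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $bc\geq0$ almost everywhere in $\Omega$.
\item[(ii)] Funnel control is feasible for every absorbing $f$.
\item[(iii)] The internal dynamics are BISBO stable for every absorbing $f$.
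\item[(iv)] For every $f$ of the form (\ref{Power}), for $d=0$ and for every $x_0\in L^\infty(\Omega)$ with $\langle x_0,c\rangle=0$, some bounded input produces a solution on $[0,1]$ with $\vert y\vert\leq1$.
\end{enumerate}
The implication from (i) to (ii) holds without Assumption~\ref{AsB}.
\end{thm}

In (iv) the input may depend on the model and on the initial state. Hence, over this class, the model-free law (\ref{Funnel}) succeeds as soon as any control strategy does.

\section{Identification of the admissible actuators and sensors}\label{Identification}

This section proves Theorem~\ref{ThmMain}, and Assumptions~\ref{AsA} and \ref{AsC} are in force throughout. The guiding picture is as follows. When the state is large and the output is bounded, the input must put back whatever the nonlinearity removes from $\int_\Omega cx$. It does so with the spatial distribution $bc/\gamma$. If this is a probability density, then $cx$ evolves like a signed density under a Markov process with resetting, cf. \cite{EM}, and its positive and negative parts cancel when they are put back. Otherwise the same mechanism can amplify them.

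Below, ``$w$ solves $\dot w=Aw+G$'' means that $w$ is the mild solution on a compact interval, that its initial value lies in $L^\infty(\Omega)$, and that $G$ is measurable in $H$ and bounded in $L^\infty(\Omega)$. Differential inequalities for continuous scalar functions are understood after integration over arbitrary subintervals. We denote by
\[
\mathcal D(r,s):=\lim_{h\downarrow0}\frac{(r+hs)^+-r^+}{h}
=\begin{cases}s,&r>0,\\ s^+,&r=0,\\ 0,&r<0,\end{cases}
\]
the one-sided derivative of the positive part. The first lemma is a form of Kato's inequality.

\begin{lem}\label{LemKato}
Let $w$ solve $\dot w=Aw+G$ on $[t_0,t]$ and let $\rho\geq0$ be a constant. Then
\[
(w(t)-\rho)^+\leq S(t-t_0)(w(t_0)-\rho)^++\int_{t_0}^tS(t-s)\,\mathcal D(w(s)-\rho,G(s))\,ds .
\]
\end{lem}

\begin{pf}
Fix $0\leq\chi\in H$ and put $\pi(s)=\langle S(t-s)(w(s)-\rho)^+,\chi\rangle$. Since $S(h)\rho\leq\rho$,
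\[
w(s+h)-\rho\leq S(h)(w(s)-\rho)+\int_s^{s+h}S(s+h-r)G(r)\,dr .
\]
Take positive parts and use $(S(h)\xi)^+\leq S(h)\xi^+$. This shows that $\pi(s)-Cs$ is nonincreasing for some $C$. Hence $\pi$ is differentiable almost everywhere and $\pi(t)-\pi(t_0)\leq\int_{t_0}^t\dot\pi$. At a Lebesgue point $s$ of $G$, the right-hand side above equals $S(h)(w(s)-\rho+hG(s))+o(h)$ in $H$. By dominated convergence,
\[
\dot\pi(s)\leq\langle S(t-s)\mathcal D(w(s)-\rho,G(s)),\chi\rangle
\]
for almost every $s$. As $\chi$ is arbitrary, the claim follows. \qed
\end{pf}

\begin{lem}\label{LemOutput}
Let $w$ solve $\dot w=Aw+G$ and let $\Vert w(t)\Vert_\infty\leq M$ for all $t$. Then $\langle w,c\rangle$ is Lipschitz and
\begin{equation}
\frac{d}{dt}\langle w,c\rangle=\langle G,c\rangle+\ell,\qquad\vert\ell(t)\vert\leq K_c\Vert w(t)\Vert_\infty .
\label{OutputEq}
\end{equation}
Moreover $m:=\langle\vert w\vert,\vert c\vert\rangle$ satisfies
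\begin{equation}
\dot m\leq\big\langle\sgn(w)G+1_{\{w=0\}}\vert G\vert,\vert c\vert\big\rangle+K_cM .
\label{MassIneq}
\end{equation}
\end{lem}

\begin{pf}
The first assertion follows from Assumption~\ref{AsC} and the identity
\[
\langle w(t+h)-w(t),c\rangle=\langle w(t),S(h)^*c-c\rangle+\int_t^{t+h}\langle S(t+h-r)G(r),c\rangle\,dr .
\]
Next let $c_h=S(h)^*\vert c\vert-\vert c\vert$. From $S(h)^*\vert c\vert\geq\vert S(h)^*c\vert$ we get $\Vert c_h^-\Vert_1\leq K_ch$. Since $\int_\Omega c_h=\langle\vert c\vert,S(h)1-1\rangle\leq0$, also $\Vert c_h^+\Vert_1\leq K_ch$. Put $\tilde G=\sgn(w)G+1_{\{w=0\}}\vert G\vert$. Apply Lemma~\ref{LemKato} with $\rho=0$ to $w$ and to $-w$, add the results and test with $\vert c\vert$. This yields
\[
m(t+h)\leq m(t)+K_cMh+\int_t^{t+h}\langle\tilde G(r),\vert c\vert\rangle\,dr+O(h^2),
\]
uniformly in $t$. Summation over finer and finer partitions gives (\ref{MassIneq}). \qed
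\end{pf}

The third lemma is the classical funnel estimate, cf. \cite{IRS}, with the dependence on the perturbation made explicit.

\begin{lem}\label{LemFunnel}
Let $e$ be Lipschitz on $[t_0,t_1]$ with $\phi\vert e\vert<1$ and $\dot e=\gamma u+h$, where $u$ is given by (\ref{Funnel}). Then
\[
\max_{[t_0,t_1]}\vert u\vert\leq C\Big(1+\vert u(t_0)\vert+\esssup_{[t_0,t_1]}\vert h\vert\Big),
\]
where $C$ depends only on $\phi$ and $\gamma$.
\end{lem}

\begin{pf}
The function $r=\phi\vert e\vert$ satisfies $\dot r\leq-\gamma\kappa(r)+B$, where $B=\esssup\vert\dot\phi/\phi\vert+\sup\phi\,\esssup\vert h\vert$. Since $\kappa$ is increasing, $\phi\vert u\vert=\kappa(r)\leq\max\{\kappa(r(t_0)),B/\gamma\}$. \qed
\end{pf}

By (\ref{OutputEq}) and Lemma~\ref{LemFunnel}, a closed-loop solution which is bounded in $L^\infty(\Omega)$ on $[0,\omega)$ has a bounded input, and is therefore global. In particular (iii) implies (ii). Everything thus depends on a bound for the state, which the next proposition provides.

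\begin{prop}\label{PropCore}
Let $bc\geq0$, let $\psi$ be a rate and let $a_1,a_2,K>0$. There is a constant $M_*$ with the following property. Let $w$ solve $\dot w=Aw+F+bv$ on some interval $[0,t_1]$, where $v$ is scalar and bounded. Put $M=\sup_t\Vert w(t)\Vert_\infty$ and $\lambda=K(1+M)$. Suppose that
\begin{enumerate}
\item[(a)] $\Vert w(0)\Vert_\infty\leq K$ and $\vert\langle w,c\rangle\vert\leq K$;
\item[(b)] $\sgn(w)F\leq-a_1\psi(\vert w\vert)+\lambda$ and $\vert F\vert\leq a_2\psi(\vert w\vert)+\lambda$;
\item[(c)] $\gamma\vert v\vert+\dot E\leq\vert\langle F,c\rangle\vert+\lambda$ for some Lipschitz function $E:[0,t_1]\to[0,K]$;
\item[(d)] $\esssup\vert v\vert\leq K\esssup\vert\langle F,c\rangle\vert+\lambda$.
\end{enumerate}
Then $M\leq M_*$.
\end{prop}

\begin{pf}
We bound successively the weighted mass $m=\langle\vert w\vert,\vert c\vert\rangle$, the input and the state. Constants and symbols $o(\cdot)$, which refer to $M\to\infty$, do not depend on $t_1$, $w$, $F$, $v$ or $E$.

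\textit{Step 1:} The sign condition says precisely that $\langle\vert b\vert,\vert c\vert\rangle=\gamma$. Let $W=m+E$ and choose $\sigma(t)\in\{-1,1\}$ with $\vert\langle F,c\rangle\vert=\sigma\langle F,c\rangle$. By (\ref{MassIneq}) and (c),
\[
\dot W\leq\int_\Omega\vert c\vert\,\Theta+K_cM+\lambda,\qquad
\Theta:=\sgn(w)F+1_{\{w=0\}}\vert F\vert+\sigma\sgn(c)F .
\]
Where $\sigma cw<0$ one has $\Theta=0$. Where $\sigma cw>0$ one has $\Theta=2\sgn(w)F\leq-2a_1\psi(\vert w\vert)+2\lambda$. Where $w=0$ one has $\Theta\leq2\lambda$. Therefore
\begin{equation}
\dot W\leq-2a_1\int_{\{\sigma cw>0\}}\vert c\vert\,\psi(\vert w\vert)+K_cM+(1+2\Vert c\Vert_1)\lambda .
\label{Key}
\end{equation}
Because the output is bounded, the set $\{\sigma cw>0\}$ carries about half of the mass, whichever sign $\sigma$ has:
\[
2\int_{\{\sigma cw>0\}}\vert c\vert\vert w\vert=m+\sigma\langle w,c\rangle\geq W-2K .
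\]
For every $R>0$ the function $a_1\psi(r)-Rr$ is bounded below. Hence $\dot W\leq-RW+C_R+C(1+M)$, where $C$ does not depend on $R$. Since $W(0)\leq K\Vert c\Vert_1+K$, we obtain
\[
m\leq W\leq K\Vert c\Vert_1+K+\frac{C_R}{R}+\frac{C}{R}(1+M).
\]
As $R$ is arbitrary, $\sup_tm(t)=o(M)$.

\textit{Step 2:} One has $\psi(\vert w\vert)\leq\vert w\vert\psi(M)/M$ and $\lambda=o(\psi(M))$. Thus (b) gives
\[
\vert\langle F,c\rangle\vert\leq a_2\,m\,\frac{\psi(M)}{M}+\lambda\Vert c\Vert_1=o(\psi(M)).
\]
By (d), $B:=\lambda+\Vert b\Vert_\infty\esssup\vert v\vert=o(\psi(M))$. Choose $M_*\geq K$ such that $M>M_*$ implies $B\leq a_1\psi(M)/2$.

\textit{Step 3:} Suppose that $M>M_*$. Pick $\rho\in[K,M)$ with $\psi(\rho)\geq\psi(M)/2$. Wherever $w\geq\rho$ one has $F+bv\leq-a_1\psi(\rho)+B\leq0$. Lemma~\ref{LemKato} gives $w\leq\rho$ on $[0,t_1]$. In the same way $-w\leq\rho$. Hence $M\leq\rho$, a contradiction. \qed
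\end{pf}

\begin{thm}\label{ThmSuff}
Let Assumptions~\ref{AsA} and \ref{AsC} hold, let $bc\geq0$ and let $f$ be absorbing. Then funnel control is feasible. If Assumption~\ref{AsB} holds as well, the internal dynamics are BISBO stable.
\end{thm}

\begin{pf}
\textit{Step 1:} Consider the closed-loop solution on $[0,t_1]\subset[0,\omega)$. Take $w=x$, $v=u$, $F=f(t,x)+bd$ and $E=\vert e\vert$. Conditions (a) and (b) hold for large $K$, because $\vert e\vert\leq1/\inf\phi$. By (\ref{OutputEq}), $\dot e=\gamma u+h$ with
\[
\vert h\vert\leq\vert\langle F,c\rangle\vert+K_cM+\vert\dot y_{\mathrm{ref}}\vert .
\]
As $\sgn(e)u=-\vert u\vert$, we get $\dot E\leq-\gamma\vert u\vert+\vert h\vert$, which is (c). Lemma~\ref{LemFunnel} gives (d). The constant $K$ can be chosen independently of $t_1$. So $x$ is bounded in $L^\infty(\Omega)$ on $[0,\omega)$, and funnel control is feasible.

\textit{Step 2:} Now let $x$ be any solution on $[0,t_1]$ with $\Vert x_0\Vert_\infty\leq k$ and $\vert y\vert\leq k$, and include $d$ in $u$. By (\ref{OutputEq}),
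\begin{equation}
u=\frac{\dot y}{\gamma}+v,\qquad v:=-\frac{\langle f(t,x),c\rangle+\ell}{\gamma},\qquad\vert\ell\vert\leq K_c\Vert x\Vert_\infty .
\label{Split}
\end{equation}
We remove the term $\dot y/\gamma$ by a change of variables that replaces the Byrnes--Isidori transformation. Put
\[
\xi(t)=\frac1\gamma\int_0^t\ee^{-(t-s)}S(t-s)b\,\dot y(s)\,ds,\qquad\eta=x-\xi .
\]
On an interval $[s_0,s_1]=[t-i-1,t-i]\cap[0,t]$, $i=0,1,\dots$, integration by parts bounds $\int_{s_0}^s\ee^{-(t-r)}\dot y(r)\,dr$ in modulus by $2k\ee^{-i}$. Applying Assumption~\ref{AsB} on each of these intervals, we get $\Vert\xi(t)\Vert_\infty\leq k_1:=4kK_b/\gamma$. Moreover
\[
\dot\eta=A\eta+F+bv,\qquad F:=f(t,x)+\xi .
\]
Take $w=\eta$ and $E=0$. Conditions (a), (c) and (d) follow from (\ref{Split}) and the bound on $\xi$. For (b), note that $\sgn(\eta)=\sgn(x)$ wherever $\vert\eta\vert>k_1$, and that $1+\psi(r+k_1)\leq C(1+\psi(r))$ for all $r\geq0$. Hence $1+\psi(\vert x\vert)$ and $1+\psi(\vert\eta\vert)$ are comparable, and (\ref{Growth}) gives (b) on that set with new constants. Wherever $\vert\eta\vert\leq k_1$, both $\vert F\vert$ and $\psi(\vert\eta\vert)$ are at most $C(1+M)$, so (b) holds there too. All constants depend only on $k$ and on the system. Thus $\Vert x(t)\Vert_\infty\leq M_*+k_1$. \qed
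\end{pf}

We turn to the case where the sign condition fails. Put
\[
\Omega_\pm=\{\pm bc>0\},\qquad\gamma_\pm=\int_{\Omega_\pm}\vert bc\vert,\qquad
x_*=b\,1_{\Omega_-}+\frac{\gamma_-}{\gamma_+}\,b\,1_{\Omega_+}.
\]
Then $\gamma_+-\gamma_-=\gamma$, $\langle x_*,c\rangle=0$ and $x_*^\pm\leq b^\pm$. For the nonlinearity (\ref{Power}) define
\[
I=\int_{\Omega_-}a\vert c\vert\vert b\vert^p,\qquad
J=\Big(\int_{\Omega_+}\vert c\vert\,a^{-1/(p-1)}\Big)^{1-p}.
\]

\begin{thm}\label{ThmBlow}
Let Assumptions~\ref{AsA}--\ref{AsB} hold, let $\gamma_->0$, and let $f$ be given by (\ref{Power}) with
\begin{equation}
\Big(1+\frac{2\gamma}{\gamma_-}\Big)I<J\Big(\frac{\gamma_-}{2}\Big)^p .
\label{Criterion}
\end{equation}
Put $\nu=2I/\gamma_-$. For every $Y>0$ there are $\delta,R_0>0$ with the following property. If $R\geq R_0$ and
\[
\Vert x_0\Vert_\infty\leq2R\Vert b\Vert_\infty,\qquad\Vert x_0-Rx_*\Vert_2\leq\delta R,
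\]
then no bounded input produces a solution on $[0,t_R]$ with $\vert y\vert\leq Y$, where
\[
t_R:=\frac{R^{1-p}}{(p-1)\nu}.
\]
Consequently, for all $\yref$, $\phi$ and $d$ there are initial states with $e(0)=0$ for which $\Vert x(t)\Vert_\infty$ becomes unbounded in finite time under the controller (\ref{Funnel}).
\end{thm}

\begin{pf}
Let $R\geq1$ be so large that $t_R\leq1$. Suppose that such a solution exists, and include $d$ in $u$. This time put
\[
\xi(t)=\frac1\gamma\int_0^tS(t-s)b\,\dot y(s)\,ds,\qquad\eta=x-\xi,
\]
so that $\Vert\xi\Vert_\infty\leq K_bY/\gamma$. By (\ref{Split}),
\[
\dot\eta=A\eta+G,\qquad G=f(x)+bV-\frac{b\ell}{\gamma},\qquad V:=-\frac{\langle f(x),c\rangle}{\gamma}.
\]
The function $V$ is continuous. Let $U(t)=R+\int_0^tV$. We claim that, for small $\delta$, large $R$ and every $t\in[0,t_R]$,
\begin{equation}
V\geq\nu U^p\ \text{ on }[0,t)\quad\Longrightarrow\quad V(t)>\nu U(t)^p .
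\label{Boot}
\end{equation}
The hypothesis is void for $t=0$. By continuity, (\ref{Boot}) therefore gives $\dot U\geq\nu U^p$ on $[0,t_R]$. Then $U(t_R)^{1-p}\leq R^{1-p}-(p-1)\nu t_R=0$, which is absurd.

To prove (\ref{Boot}), assume its hypothesis. Then $U$ is increasing on $[0,t]$, $U\geq R$ there, and $\int_0^tU^p\leq U(t)/\nu$. Below, $C$ is independent of $\delta$, $R$, $t$ and the solution. The symbols $o(\cdot)$ refer to $(\delta,1/R)\to0$ and are uniform in $t$ and in the solution.

\textit{Step 1: The state has almost the sign of $b$.} Where $\pm\eta\geq0$ one has $\pm x\geq-K_bY/\gamma$ and hence $\pm f(x)\leq C$. For $s\leq t$, Lemma~\ref{LemKato} gives
\begin{equation}
x^\pm(s)\leq S(s)x_0^\pm+\int_0^sS(s-r)b^\pm V(r)\,dr+C+C\int_0^s\Vert x(r)\Vert_\infty\,dr .
\label{Parts}
\end{equation}
By Gronwall's lemma, $\Vert x(s)\Vert_\infty\leq CU(s)$. Since $t_R\to0$, the last two terms of (\ref{Parts}) are $o(U(s))$. By strong continuity, the first two terms differ from $Rx_*^\pm+b^\pm(U(s)-R)$ by $o(U(s))$ in $H$. The latter function is at most $b^\pm U(s)$. Hence the truncation
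\[
\bar x:=\max\{-b^-U,\min\{x,b^+U\}\}
\]
satisfies, on $[0,t]$,
\begin{equation}
\begin{gathered}
b\bar x\geq0,\qquad\vert\bar x\vert\leq\vert b\vert U,\\
\Vert x-\bar x\Vert_2=o(U),\qquad\Vert f(x)-f(\bar x)\Vert_2=o(U^p).
\end{gathered}
\label{Trunc}
\end{equation}

\textit{Step 2: Mass accumulates on $\Omega_-$.} Let $\tilde c=-c1_{\Omega_-}$. Then $\langle b,\tilde c\rangle=\langle x_*,\tilde c\rangle=\gamma_-$. By (\ref{Trunc}),
\[
\langle f(x),\tilde c\rangle=-\int_{\Omega_-}a\vert c\vert\vert\bar x\vert^p+o(U^p)\geq-(I+o(1))U^p .
\]
One has $\Vert x_0\Vert_2+\int_0^t\Vert G\Vert_2\leq CU(t)$ and $\int_0^t\vert\ell\vert=o(U(t))$. Also $\Vert S(s)^*\tilde c-\tilde c\Vert_2=o(1)$ for $s\leq t_R$. The variation of constants formula therefore yields
\begin{align*}
\langle\eta(t),\tilde c\rangle
&=\langle x_0,\tilde c\rangle+\int_0^t\langle G,\tilde c\rangle+o(U(t))\\
&\geq\gamma_-U(t)-I\int_0^tU^p-o(U(t))\geq\Big(\frac{\gamma_-}{2}-o(1)\Big)U(t).
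\end{align*}
The same lower bound holds for $\int_{\Omega_-}\vert c\vert\vert\bar x(t)\vert=\langle\bar x(t),\tilde c\rangle$.

\textit{Step 3: The output constraint forces as much mass on $\Omega_+$.} At time $t$,
\[
\int_{\Omega_+}\vert c\vert\vert\bar x\vert-\int_{\Omega_-}\vert c\vert\vert\bar x\vert=\langle\bar x,c\rangle=y+o(U)=o(U).
\]
H\"older's inequality gives $\int_{\Omega_+}a\vert c\vert\vert\bar x\vert^p\geq J\big(\int_{\Omega_+}\vert c\vert\vert\bar x\vert\big)^p$. Hence
\begin{align*}
\gamma V&=\int_{\Omega_+}a\vert c\vert\vert\bar x\vert^p-\int_{\Omega_-}a\vert c\vert\vert\bar x\vert^p+o(U^p)\\
&\geq\Big(J\Big(\frac{\gamma_-}{2}\Big)^p-I-o(1)\Big)U^p .
\end{align*}
By (\ref{Criterion}), $J(\gamma_-/2)^p-I>\gamma\nu$. This proves (\ref{Boot}).

For the last assertion, take $Y=\sup\vert\yref\vert+1/\inf\phi$ and $x_0=Rx_*+\yref(0)b/\gamma$ with $R$ large. Then $e(0)=0$ and $\omega\leq t_R$. The state cannot be bounded in $L^\infty(\Omega)$ on $[0,\omega)$, since the solution would then be global. \qed
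\end{pf}

We can now complete the proof of Theorem~\ref{ThmMain}.

\begin{pf}
By Theorem~\ref{ThmSuff}, (i) implies (ii) and (iii). We observed after Lemma~\ref{LemFunnel} that (iii) implies (ii). The choice $\yref=0$, $\phi=1$ shows that (ii) implies (iv). Finally, suppose that (i) fails, so that $\gamma_->0$. Let $a=\epsilon$ on $\Omega_-$ and $a=1$ elsewhere. Then $J$ does not depend on $\epsilon$, and $I$ is proportional to $\epsilon$. So (\ref{Criterion}) holds for small $\epsilon>0$. Theorem~\ref{ThmBlow} with $Y=1$, $x_0=Rx_*$ and $R$ large shows that (iv) fails. \qed
\end{pf}

\begin{rem}\label{RemMinPhase}
The linear minimum-phase property is not sufficient. Replacing $A$ by $A-\beta$, $\beta>0$, preserves Assumptions~\ref{AsA}--\ref{AsB} (for the last one, integrate by parts as in the proof of Theorem~\ref{ThmSuff}) and does not affect (\ref{Criterion}). For large $\beta$ the semigroup is exponentially stable. Since $\langle S(t)b,c\rangle$ has Lipschitz constant $K_c\Vert b\Vert_\infty$, the new transfer function $\mathbf G$ satisfies
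\[
\vert(s+\beta)\mathbf G(s)-\gamma\vert\leq K_c\Vert b\Vert_\infty/\beta,\qquad\mathrm{Re}\,s\geq0,
\]
so it has no zeros there for large $\beta$. If $b\in D(A)$ and $c\in D(A^*)$, the generator $Q$ of the linear internal dynamics in \cite{HWD} becomes $Q-\beta$, which is also exponentially stable for large $\beta$. Thus feasibility of funnel control, which \cite[Proposition 3.1]{HWD} yields for bounded Lipschitz nonlinearities, can be lost for a monotone damping term.

The property is not necessary either. Let $A$ be the Neumann Laplacian on a smooth bounded domain, $b=1$, $0\leq c\in D(A)$ with $c\neq0$, and $f(x)=\beta x-x^3$. Funnel control is feasible for every $\beta$. Yet the linearized internal dynamics are generated by $A+\beta$ on the functions of mean zero, and have arbitrarily many unstable modes for large $\beta$.
\end{rem}

\section{Applications}\label{Applications}

We first apply both directions of the characterization to plug-flow models. We then adapt its proof to an actuator on the boundary, where a restriction on the growth of $f$ appears.

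\subsection{Nonisothermal plug-flow tubular reactor with radiative losses}

We add a Stefan--Boltzmann heat loss to the dimensionless reactor model of \cite{HWD} and allow general shape functions:
\begin{equation}
\left\{
\begin{array}{l}
\partial_t\theta_1=-\partial_z\theta_1+\delta\,\mathcal R(\theta_1,\theta_2)-\beta\theta_1
-a(z)\big(\vert1+\theta_1\vert^3(1+\theta_1)-1\big)+b_1(z)u,\\[2pt]
\partial_t\theta_2=-\partial_z\theta_2+\mathcal R(\theta_1,\theta_2),\\[2pt]
\theta_1(t,0)=\theta_2(t,0)=0,\qquad y(t)=\int_0^1c_1(z)\theta_1(t,z)\,dz .
\end{array}\right.
\label{Reactor}
\end{equation}
Here $\theta_1$ is the temperature and $\theta_2$ the conversion, with bounded initial values and $0\leq\theta_2(0,\cdot)\leq1$. The constants $\delta,\beta$ are positive, and $a\in L^\infty(0,1)$ satisfies $\essinf a>0$. Of the reaction rate $\mathcal R$ we only use that it is locally Lipschitz, bounded and nonnegative, and that it vanishes for $\theta_2\geq1$. The Arrhenius rate of \cite{HWD} has these properties.

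Let $\Omega$ consist of two copies of $(0,1)$, and let $x=(\theta_1,\theta_2)$, $b=(b_1,0)$ and $c=(c_1,0)$. Add the term $(\theta_2^-)^4-((\theta_2-1)^+)^4$ to the second equation. The nonlinearity is then absorbing with rate $r^4$. Lemma~\ref{LemKato}, applied to $\theta_2$ with $\rho=1$ and to $-\theta_2$ with $\rho=0$, shows that $0\leq\theta_2\leq1$. So the added term is never active. By Theorem~\ref{ThmSuff} and Remark~\ref{RemAssum}, funnel control is feasible for (\ref{Reactor}) whenever $b_1$ is bounded, $c_1$ has bounded variation, $b_1c_1\geq0$ and $\int_0^1b_1c_1>0$. For instance, the heated section and the measured section may be any two overlapping intervals. No restriction on the size of the parameters and no smoothing of the shapes is needed.

Blow-up can occur with constant coefficients. Consider
\[
\partial_tx=-\partial_zx-\beta x-x^3+b(z)u,\qquad x(t,0)=0,\qquad\beta\geq0,
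\]
with $(b,c)=(1,2)$ on $(0,\frac12)$ and $(b,c)=(-\frac1{10},10)$ on $(\frac12,1)$. Then $\gamma=\gamma_-=\frac12$, $I=\frac1{200}$ and $J=1$. Condition (\ref{Criterion}) reads $\frac3{200}<\frac1{64}$ and is satisfied. In open loop every bounded input gives a bounded state, by Lemma~\ref{LemKato}. For large $\beta$ the linear part is minimum phase. Nevertheless, for every $\beta\geq0$ the funnel controller drives some initial states to infinity in finite time.

\subsection{Boundary controlled heat equation with absorption}

Let $\Omega\subset\R^n$ be a smooth bounded domain with outer normal $\mathbf n$, and consider
\begin{equation}
\partial_tx=\Delta x+f(t,x),\qquad
\partial_{\mathbf n}x\vert_{\partial\Omega}=b\,(u+d),\qquad
y(t)=\int_\Omega x(t,z)\,dz,
\label{Heat}
\end{equation}
where $0\leq b\in L^\infty(\partial\Omega)$ and $\gamma:=\int_{\partial\Omega}b>0$. We call $f$ a \emph{local absorption of order $p>1$} if it satisfies item~1 of Definition~\ref{DefAbs} and, for some $a_1,a_2,\Lambda>0$,
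\begin{equation}
\sgn(x)f(t,x)\leq-a_1\vert x\vert^p+\Lambda,\qquad\vert f(t,x)\vert\leq a_2\vert x\vert^p+\Lambda .
\label{Local}
\end{equation}
The Allen--Cahn nonlinearity $\beta x-x^3$ has order $3$ for every $\beta\in\R$.

Let $S(t)$ be the Neumann heat semigroup. It preserves integrals and contracts every $L^q$-norm. Its kernel satisfies $0\leq N(t,z,\zeta)\leq Ct^{-n/2}\ee^{-\vert z-\zeta\vert^2/(Ct)}$ for $0<t\leq1$, see \cite[Theorem 3.2.9]{Davies}. Put $k(t)=\int_{\partial\Omega}N(t,\cdot,\zeta)b(\zeta)\,d\zeta$. Then $k\geq0$ and $S(s)k(t)=k(t+s)$, and for $0<t\leq1$,
\begin{equation}
\Vert k(t)\Vert_1=\gamma,\quad\Vert k(t)\Vert_\infty\leq Ct^{-1/2},\quad
\Vert k(t)\Vert_p\leq Ct^{-q},\quad q:=\frac{p-1}{2p}.
\label{Kernel}
\end{equation}
Solutions of (\ref{Heat}) are defined by the variation of constants formula, with $k(t)$ in place of $S(t)b$. Since $\Vert k(t)\Vert_\infty$ is integrable near zero, the local theory of Section~\ref{SystemClass} is unchanged.

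Lemma~\ref{LemKato} extends as follows. If $w$ has the interior source $G$ and the boundary input $v$, both bounded, then
\begin{equation}
w^+(t)\leq S(t-t_0)w^+(t_0)+\int_{t_0}^t\Big(S(t-s)\mathcal D(w(s),G(s))+k(t-s)v^+(s)\Big)ds .
\label{KatoB}
\end{equation}
To see this, replace $k(t)$ by $k(t+h)=S(t)k(h)$, which corresponds to the distributed actuator $k(h)$. The resulting functions $w_h$ converge to $w$ in $H$, uniformly in time, as $h\downarrow0$. Apply Lemma~\ref{LemKato} and use
\[
\mathcal D(w_h,G+k(h)v)\leq\mathcal D(w_h,G)+k(h)v^+ .
\]
The function $\mathcal D$ is upper semicontinuous in its first argument. Fatou's lemma, along a subsequence converging almost everywhere, gives (\ref{KatoB}).

\begin{thm}\label{ThmBoundary}
Let $f$ be a local absorption of order $p>1$. Funnel control is feasible for (\ref{Heat}) if and only if $p\leq3$.
\end{thm}

The negative part rests on the well-known fact that superlinear absorption limits the effect of a remote control, cf. \cite{FZ}. The main point is that this is the only obstruction, even at $p=3$.

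\begin{pf}
In Steps 1--3 we assume $p\leq3$ and consider a maximal closed-loop solution. Write $F=f(t,x)$, so that $\dot e=\gamma u+\int_\Omega F+\gamma d-\dot y_{\mathrm{ref}}$. The constants $C$ may depend on the system and on $\yref$, $\phi$, $d$. They do not depend on the parameters $\epsilon$, $\tau_0$, $\tau_1$ and $T$ introduced below.

\textit{Step 1: The mass is bounded.} Let $W=\Vert x\Vert_1+\vert e\vert$. Integrating (\ref{KatoB}) over $\Omega$ for $w=\pm x$ gives
\[
\dot W\leq\int_\Omega\big(\sgn(x)F+1_{\{x=0\}}\vert F\vert\big)+\Big\vert\int_\Omega F\Big\vert+C .
\]
We argue as for (\ref{Key}), now with $c=1$ and with the constant $\Lambda$ in place of $\lambda$. This gives $\dot W\leq-W+C$. Hence $W\leq W_*$ on $[0,\omega)$ for some constant $W_*$.

\textit{Step 2: Every instant is preceded by a quiet one.} Fix a small $\epsilon\in(0,1)$, to be specified, and then $0<\tau_0<\min\{\epsilon,\omega\}$. Let $T\in[\tau_0,\omega)$ and $t_0=T-\tau_0$. On $[t_0,T)$ define
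\[
j(t)=\frac{\epsilon}{\phi(t)(T-t)},\qquad\vartheta(t)=\int_{t_0}^tk(t-s)j(s)\,ds\geq0 .
\]
Call $t$ \emph{quiet} if $\vert u(t)\vert\leq j(t)$ and $\Vert F(t)\Vert_1\leq\gamma j(t)$. By (\ref{Kernel}),
\[
\Vert\vartheta(t)\Vert_p\leq C\epsilon\int_0^\infty\frac{r^{-q}\,dr}{T-t+r}\leq C\epsilon(T-t)^{-q}.
\]
Since $pq\leq1$ and $p>1$, for small $\epsilon$ this gives $a_2\Vert\vartheta\Vert_p^p\leq\gamma j/2$.

Let $\Psi=\int_\Omega(\vert x\vert-\vartheta)^+$. Apply (\ref{KatoB}) to $x-\vartheta$ and to $-x-\vartheta$, add the results and integrate over $\Omega$. The boundary terms contribute $\gamma(\vert u+d\vert-j)^+$. Where $\vert x\vert>\vartheta$, the interior terms add up to $\sgn(x)F$, which is at most $2\Lambda-\vert F\vert$ by (\ref{Local}). Where $\vert x\vert\leq\vartheta$, their sum is at most $\Lambda\leq2\Lambda+a_2\vartheta^p-\vert F\vert$. Therefore
\begin{equation}
\dot\Psi\leq\gamma(\vert u\vert-j)^+-\Vert F\Vert_1+\frac{\gamma j}{2}+C .
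\label{PsiIneq}
\end{equation}
Next let $\varrho(t)=\kappa^{-1}(\epsilon/(T-t))\in(0,1)$ and $Z=(\vert e\vert-\varrho/\phi)^+$. Then $Z>0$ exactly when $\vert u\vert>j$. As $\varrho$ is increasing,
\begin{equation}
\dot Z\leq1_{\{\vert u\vert>j\}}\big(\Vert F\Vert_1-\gamma\vert u\vert\big)+C .
\label{ZIneq}
\end{equation}
At every time which is not quiet, the right-hand sides of (\ref{PsiIneq}) and (\ref{ZIneq}) add up to at most $-\gamma j/2+C$. Moreover $\Psi+Z\geq0$ and $(\Psi+Z)(t_0)\leq W_*$. If $0<\tau_1<\tau_0$ and $[t_0,T-\tau_1]$ contains no quiet time, it follows that
\[
\frac{\gamma\epsilon}{2\sup\phi}\,\log\frac{\tau_0}{\tau_1}\leq W_*+C .
\]
Fix $\tau_1$, independently of $T$, so small that this is false. Then there is a quiet time $s$ with $\tau:=T-s\in[\tau_1,\tau_0]$.

\textit{Step 3: After a quiet time the state stays under control.} By (\ref{Local}), $a_1\Vert x(s)\Vert_p^p\leq\Vert F(s)\Vert_1+C$. As $s$ is quiet and $\epsilon/\tau\geq1$, we get
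\[
\vert u(s)\vert+\Vert x(s)\Vert_p^p\leq C\epsilon/\tau .
\]
For $t\in[s,T]$ put $X(t)=\tau^{1/p}\max_{[s,t]}\Vert x\Vert_p$, which is continuous. Lemma~\ref{LemFunnel} gives
\begin{equation}
\vert u+d\vert\leq C(\epsilon+X(t)^p)/\tau\quad\text{on }[s,t].
\label{InputB}
\end{equation}
By (\ref{KatoB}) and (\ref{Local}),
\begin{equation}
\vert x(t)\vert\leq S(t-s)\vert x(s)\vert+\Lambda\tau+\int_s^tk(t-r)\vert u(r)+d(r)\vert\,dr .
\label{Domination}
\end{equation}
Take $L^p$-norms and note that $\frac1p-q=\frac{3-p}{2p}\geq0$. We find
\[
X(t)\leq C\epsilon^{1/p}+C\tau^{\frac1p-q}\big(\epsilon+X(t)^p\big)\leq C_1\big(\epsilon^{1/p}+X(t)^p\big),
\]
and also $X(s)\leq C_1\epsilon^{1/p}$, with $C_1$ independent of $\epsilon$. Let $\epsilon$ be so small that $(2C_1)^p\epsilon<\epsilon^{1/p}$. Then $X$ cannot take the value $2C_1\epsilon^{1/p}$, so it stays below it. By (\ref{InputB}), $\vert u+d\vert\leq C/\tau$ on $[s,T]$. Now (\ref{Domination}) and the kernel bounds give
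\[
\Vert x(T)\Vert_\infty\leq C\tau_1^{-n/2}W_*+\Lambda+C\tau_1^{-1/2}.
\]
This bound does not depend on $T\in[\tau_0,\omega)$, and $x$ is bounded on $[0,\tau_0]$. By Lemma~\ref{LemFunnel} the input is bounded too, so $\omega=\infty$.

\textit{Step 4: The case $p>3$.} Let $x$ be a solution with $x_0=0$ and an arbitrary input. Put $\alpha=2/(p-1)<1$. Fix $z_0\in\Omega$ and let $r=\mathrm{dist}(z_0,\partial\Omega)$. On the ball $\vert z-z_0\vert<r$ consider the Keller--Osserman barrier
\[
\rho(z)=B_1r^\alpha\big(r^2-\vert z-z_0\vert^2\big)^{-\alpha}+B_2,
\]
where $a_1B_1^{p-1}=2\alpha n+4\alpha(\alpha+1)$ and $a_1B_2^p=\Lambda$. Using $\alpha+2=\alpha p$, one computes $\Delta\rho\leq a_1\rho^p-\Lambda$. By interior regularity, $\partial_tx-\Delta x=F$ holds almost everywhere. So $(\partial_t-\Delta)(\pm x-\rho)\leq0$ wherever $\pm x>\rho$. On compact time intervals, $(\pm x-\rho)^+$ has compact support in the ball, and it vanishes at $t=0$. Testing with this function shows that it is zero. Hence
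\[
\vert x(t,z_0)\vert\leq B_1\,\mathrm{dist}(z_0,\partial\Omega)^{-\alpha}+B_2 .
\]
The right-hand side is integrable over $\Omega$ because $\alpha<1$. Thus $\vert y\vert\leq Y_*$ for a constant $Y_*$ that does not depend on the input. For $\phi=1$ and a reference which rises from $0$ to $Y_*+2$, no input keeps the error in the funnel. \qed
\end{pf}

\section{Conclusion and Perspectives}\label{Conclusions}

For sub-Markovian systems satisfying Assumptions~\ref{AsA}--\ref{AsB}, the condition $bc\geq0$ was shown to characterize feasibility of funnel control, and BISBO stability of the internal dynamics, over the whole class of absorbing nonlinearities. It can be read off from the actuator and the sensor alone. Sufficiency comes from a weighted $L^1$ estimate in which the tracking error compensates the input exactly. Necessity comes from a blow-up mechanism that no input can avoid. For the heat equation with a local absorption, a nonnegative Neumann actuator and the total heat as output, a refinement of the same estimate gave feasibility up to and including the critical order three.

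The necessity statement concerns the class. For one given nonlinearity we do not claim that $bc\geq0$ is necessary, and (\ref{Criterion}) is only a sufficient condition for blow-up. Our class also complements that of \cite{HWD} rather than containing it, since it requires superlinear absorption and a positive semigroup. It would be interesting to find the analogue of the sign condition for several inputs and outputs, for point sensors, and for wave equations with nonlinear damping.

\end{document}
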